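# Phase transitions in the closure of random sets of independence statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Gaag, Baioletti and Bolt computed the semi-graphoid closures of random triplet sets, and asked when these closures become non-trivial and whether their computation has a phase transition. We analyse their instance generator as the number of variables $n$ grows. For all fixed positive parameters, we determine the exact exponent $\tau^*$ at which the closure of $e^{\tau n}$ triplets becomes, with high probability, equal to a *lattice hull* defined by two subset tests. Above this threshold, the semi-graphoid rules derive every probabilistic consequence of the starting set. With high probability, complete independence is reached exactly when both a marginal and a saturated triplet have been drawn. We also locate the first non-trivial closures. When variables are as likely to be conditioned on as to be absent, we determine the growth rate of the fast-closure basis above $\tau^*$. For polynomially many triplets, with parameters depending on $n$ and independent sets of expected size at least $n/\ln n$, we prove a transition from a trivial to a superpolynomial basis. We locate it within a factor of four in its control parameter, and exactly for triplets that involve a vanishing fraction of the variables.

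*Keywords:* Independence relations, Fast-closure computation, Random instances, Phase transition, Completeness

## 1. Introduction

The semi-graphoid rules [13] are the standard means of deriving conditional independences from a given list. They are complete for marginal statements [7], for saturated statements [8] and for lists of two statements [15]. In general, no finite system of rules is complete [14], and probabilistic implication is undecidable [9]. Even the semi-graphoid closure is difficult to handle. Studený [16] represented it by its maximal triplets, which form the *fast-closure basis*, and his algorithm for this basis was improved in [3,10].

Van der Gaag, Baioletti and Bolt [6] accelerated the algorithm by organising triplets in a lattice. They tested it on $t$ random triplets over $n$ variables. In their generator, a variable joins each of the two independent sets with probability $p$, joins the separating set with probability $q$, and is absent with probability $r=1-2p-q$. Sparse instances yielded hardly any new triplets, and denser ones often could not be solved. The densest ones became easier again, and tended to end in saturated triplets with an empty separating set. The authors left open at which $t$ non-trivial bases begin, and whether there is a phase transition in hardness.

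In this paper we explain these three regimes. For fixed $p,q,r>0$, the following hold asymptotically.

- The first new triplets appear when $t$ is of order $(1-2qr)^{-n/2}$ (Theorem 15).
- There is an explicit threshold $e^{\tau^* n}$ above which a triplet is derivable if and only if it passes two tests. Its separating set must contain that of some starting triplet, and its variables must all occur in some starting triplet. Derivability then coincides with probabilistic implication. Below the threshold this description fails (Theorem 12, our main result).
- The closure becomes complete independence exactly when a marginal and a saturated triplet have both appeared (Theorem 13).

For $q=r$ we also obtain the growth rate of the basis above the threshold (Theorem 14). For uniformly random triplets, the threshold is about $1.270^n$, and beyond it the basis grows to $2.5^{n+o(n)}$ triplets and then shrinks to $2^{n-1}-1$. Finally, let $t$ be polynomial in $n$, and let the parameters vary with $n$ subject to $p\ge1/\ln n$. The basis then changes from trivial to superpolynomial as $\ln t/(qrn)$ passes from below $1$ to above $4$. If $r\to1$, the change occurs exactly at $1$ (Theorem 17).

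The earlier studies of random independence statements known to us are experimental [3,4,6,12]. The first of our two subset tests is among the falsification criteria of Niepert et al. [12], and the distributions that justify the tests are classical [7,8]. Our contribution is to determine when the tests are sufficient. One part of Theorem 17 uses a cluster-merging argument from bootstrap and jigsaw percolation [1,5].

Section 2 fixes notation. Section 3 introduces the hull and gives a deterministic condition under which it is the closure. Sections 4 and 5 treat fixed and varying parameters. Section 6 compares the results with the experiments, and Section 7 concludes.

## 2. Preliminaries

Let $V$ be a set of $n$ variables. Juxtaposition denotes union. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of disjoint subsets of $V$ with $A,B\neq\varnothing$. We call $C$ its *separating set*, write $X=ABC$, and call $D=V\setminus X$ its *absent set*. The sets of an indexed triplet carry its index. A triplet is *marginal* if $C=\varnothing$ and *saturated* if $D=\varnothing$. The set of all triplets is $V^{(3)}$.

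**Definition 1.** The *closure* $\overline J$ of $J\subseteq V^{(3)}$ is the least superset of $J$ closed under the following rules.

- G1: $\langle A,B\mid C\rangle$ gives $\langle B,A\mid C\rangle$.
- G2: $\langle A,BB'\mid C\rangle$ gives $\langle A,B\mid C\rangle$.
- G3: $\langle A,BB'\mid C\rangle$ gives $\langle A,B\mid CB'\rangle$.
- G4: $\langle A,B\mid C\rangle$ and $\langle A,B'\mid CB\rangle$ give $\langle A,BB'\mid C\rangle$.

In derivations, statements with an empty side are regarded as true. The *probabilistic closure* $J^{\rm pr}$ consists of the triplets that hold in every discrete distribution satisfying $J$. The rules are sound, so $\overline J\subseteq J^{\rm pr}$.

A triplet $\theta_1$ is *g-included* in $\theta_2$ if $C_2\subseteq C_1$, $D_2\subseteq D_1$ and, after transposing if necessary, $A_1\subseteq A_2$ and $B_1\subseteq B_2$. Equivalently, $\theta_1$ follows from $\theta_2$ by G1–G3. The *fast-closure basis* $F(J)$ consists of the g-maximal triplets of $\overline J$, taken up to transposition.

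We say that $\theta_1$ and $\theta_2$ *cross* if $C_1\cap D_2=C_2\cap D_1=\varnothing$. From crossing triplets one can derive [16]
$$gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle .$$
An iteration of the *fast-closure algorithm* applies $gc$ to all crossing pairs and their transposes, and then removes g-included triplets. The algorithm stops when no new g-maximal triplet appears [6].

We use two standard facts [11,17].

- *Elementary triplets.* We have $\langle A,B\mid C\rangle\in\overline J$ if and only if $\langle i,j\mid K\rangle\in\overline J$ for all $i\in A$, $j\in B$ and $C\subseteq K\subseteq X\setminus ij$.
- *Duality.* The map $\langle A,B\mid C\rangle\mapsto\langle A,B\mid D\rangle$ commutes with closure and preserves g-inclusion.

**Definition 2.** Let $p,q,r>0$ with $2p+q+r=1$. A *random triplet* places each variable independently in $A,B,C,D$ with probabilities $p,p,q,r$, and is redrawn if $A$ or $B$ is empty. For independent random triplets $\theta_1,\theta_2,\dots$ we put $J_t=\{\theta_1,\dots,\theta_t\}$.

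For $p=q=r=\frac14$ the triplets are uniform on $V^{(3)}$. Duality exchanges $q$ and $r$. For fixed parameters, redrawing multiplies the probability of every triplet by the same factor, which is at least $1$ and tends to $1$.

*With high probability* (whp) means with probability tending to $1$ as $n\to\infty$. We write
$$\hat q=-\ln(1-q),\qquad \hat r=-\ln(1-r),\qquad \mathrm{KL}(s,z)=s\ln\frac sz+(1-s)\ln\frac{1-s}{1-z},$$
and $h(x)=-x\ln x-(1-x)\ln(1-x)$.

## 3. The lattice hull of a triplet set

The results of this section hold for arbitrary triplet sets.

### 3.1. Bounding the closure

**Definition 3.** The *hull* $\mathcal H(J)$ consists of all triplets whose separating set contains the separating set of some member of $J$, and whose absent set contains the absent set of some, possibly different, member of $J$.

The hull disregards which variables are stated to be independent of which, and it is closed under G1–G3. To compare it with the closure, we use two distributions for each $Z\subseteq V$ with $|Z|\ge2$. In both, the variables outside $Z$ are constant.

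- In the *copy distribution*, all variables of $Z$ equal one fair bit. It satisfies every triplet whose separating set meets $Z$.
- In the *parity distribution*, the variables of $Z$ are uniform on the binary vectors of even weight. It satisfies every triplet whose absent set meets $Z$.

**Proposition 1.** *For every $J$, we have $\overline J\subseteq J^{\rm pr}\subseteq\mathcal H(J)$.*

**Proof.** Let $\theta\notin\mathcal H(J)$. If $C$ contains no separating set of $J$, the copy distribution on $V\setminus C$ satisfies $J$ and violates $\theta$. If $D$ contains no absent set of $J$, the parity distribution on $V\setminus D$ does so. □

When this bound is attained, the basis can be written down directly. A separating or absent set of $J$ is called *minimal* if it is inclusion-minimal among the sets of its kind in $J$.

**Proposition 2.** *If $\overline J=\mathcal H(J)$, then $F(J)$ consists of the triplets whose separating set and absent set are both minimal sets of $J$. Thus each disjoint pair $C,D$ of minimal sets with $CD\ne V$ contributes $2^{n-|C|-|D|-1}-1$ triplets.*

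**Proof.** If the separating or absent set of a hull triplet is not minimal, one of its variables can be moved to $B$ without leaving the hull. The triplet is then not g-maximal. If both sets are minimal, any hull triplet that g-includes it has the same two sets, and so equals it up to transposition. □

A single triplet can keep the bound from being attained. We call $\theta\in J$ *exposed* if $|A|\ge2$ and either the separating sets of all other members meet $AD$, or the absent sets of all other members meet $AC$.

**Lemma 3.** *If $J$ has an exposed triplet, then $J^{\rm pr}\ne\mathcal H(J)$.*

**Proof.** Take distinct $i,j\in A$. In the first case use the copy distribution on $AD$, and in the second the parity distribution on $AC$. The exposed triplet holds because $B$ is constant, and the other members hold by assumption. The hull triplet $\langle i,j\mid C\rangle$ fails in the first case, and the hull triplet $\langle i,j\mid AC\setminus ij\rangle$ fails in the second. □

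The hull also shows when parts of $J$ cannot interact. We say that there is a *link* from $\theta_a$ to $\theta_b$ if $C_a\cap D_b=\varnothing$.

**Lemma 4.** *Suppose $J$ is partitioned into classes, no two of which are joined by links in both directions. Then triplets from the closures of different classes never cross, and $\overline J$ is the union of these closures.*

**Proof.** By Proposition 1, two such crossing triplets would give links in both directions between their classes. The two premises of G4 always cross, so the union is closed. □

Triplets related by g-inclusion also cross. In the situation of Lemma 4, the fast-closure algorithm therefore acts on each class separately.

### 3.2. Deriving the hull from full levels

For $L\subseteq U\subseteq V\setminus i$, we write $L\to_iU$ if $L=U$ or $\langle i,U\setminus L\mid L\rangle\in\overline J$. This relation is transitive by G4. By G2 and G3 it passes to subintervals: if $L\subseteq L'\subseteq U'\subseteq U$, then $L\to_iU$ implies $L'\to_iU'$. We say that a triplet *fits* the interval $[L;U]$ if $C\subseteq U$ and $D\cap L=\varnothing$.

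**Lemma 5.** *Let $L\to_iU$, and let $\theta\in J$ fit $[L;U]$ with $i\in A$. Then*
$$(L\setminus B)\cup C\to_iU\qquad\text{and}\qquad L\to_i(U\setminus D)\cup B.$$

**Proof.** We have the chains
$$(L\setminus B)\cup C\to_iL\cup C\to_iU,\qquad L\to_iU\setminus D\to_i(U\setminus D)\cup B.$$
The first and last of these four steps follow from $\theta$ by G1–G3. The other two are subintervals of $[L;U]$. □

**Definition 4.** For $0\le k\le n-2$, level $k$ is *full* if $\overline J$ contains every triplet $\langle i,j\mid K\rangle$ with $|K|=k$.

Duality maps level $k$ to level $n-2-k$.

**Lemma 6.** *Let level $k$ be full, and let $L\to_iU$ with $|L|\le k\le|U|$. Then $L\to_iM$ for all $M$ with $L\subseteq M\subseteq V\setminus i$ and $|M|\le k$.*

**Proof.** Passing to a subinterval gives $L\to_iM$ for one set $M$ of size $k$. For $j\notin Mi$, fullness gives $M\to_iMj$. Hence $L\to_iMj\setminus j'$ for every $j'\in M\setminus L$. Such exchanges reach all sets of size $k$ between $L$ and $V\setminus i$. Smaller sets follow by taking subintervals. □

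**Proposition 7.** *Let $m,m'\ge0$ with $m\le n-2-m'$, and let the levels $m,\dots,n-2-m'$ be full. If every member of $J$ satisfies*
$$|AC|,|BC|\ge m\qquad\text{and}\qquad|AD|,|BD|\ge m',$$
*then $\overline J=\mathcal H(J)$.*

**Proof.** It suffices to derive each elementary triplet $\langle i,j\mid K\rangle$ of the hull. By fullness and duality we may assume $|K|<m$. Choose $\theta\in J$ with $C\subseteq K$. We claim that, for every $v\notin C$,
$$C\to_vM\quad\text{whenever } C\subseteq M\subseteq V\setminus v \text{ and } |M|\le m.\tag{1}$$

For $v\in A$, apply Lemma 6 to $C\to_vCB$. The case $v\in B$ is symmetric. For $v\in D$, choose distinct $b_1,\dots,b_s\in B$ with $s=m-|C|$. Statement (1) for $b_l$ gives $\langle b_l,v\mid Cb_1\cdots b_{l-1}\rangle\in\overline J$. By G1 and G4 we get $C\to_vCb_1\cdots b_s$, and Lemma 6 again gives (1).

Taking $v=i$ and $M=Kj$ in (1) now yields $K\to_iKj$. □

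## 4. Thresholds for fixed parameters

Throughout this section, $p,q,r>0$ are fixed.

### 4.1. The critical exponent

The function $s\mapsto\mathrm{KL}(s,p+r)-s\hat q$ is convex. It is negative at $p+r$, and it is positive at $1$ because $p+r<1-q$. It therefore has a unique root between these points.

**Definition 5.** Let $s_C\in(p+r,1)$ and $s_D\in(p+q,1)$ solve
$$\mathrm{KL}(s_C,p+r)=s_C\,\hat q,\qquad \mathrm{KL}(s_D,p+q)=s_D\,\hat r.$$
The *critical exponent* is $\tau^*=\max\{s_C\hat q,\ s_D\hat r\}$.

Note that $\tau^*<\max\{\hat q,\hat r\}$, and that $\mathrm{KL}(s,p+r)\le s\hat q$ implies $s\le s_C$.

Exposed triplets will be shown to exist below $\tau^*$. The main task is to show that the middle levels are full above it. This requires two inequalities, for which we put
$$\tau_0=q\hat r+r\hat q+p\max\{\hat q,\hat r\},\qquad\lambda_0=\frac p{r(1-q)},\qquad\xi=\frac{\lambda_0}{1+\lambda_0}.$$

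**Lemma 8.** *We have $\tau_0\le\tau^*$. If $\xi<p+q$, then also $(1-\xi)\hat q\le\tau^*$.*

**Proof.** For the first claim, assume by symmetry that $q\ge r$. Then $\hat r/r\le\hat q/q$, so $\tau_0\le s\hat q$ for $s=p+2r$. Put $z=p+r\le\frac12$ and $x=r/z$. Then $s=z(1+x)$ and $1-q=z(2-x)$. Concavity of the logarithm gives
$$\mathrm{KL}(s,z)-s\hat q\le\ln\Big(\frac{s^2(1-q)}z+\frac{(1-s)^2}{1-z}\Big)=\ln(1+zG),$$
where
$$G=z(1+x)^2(2-x)+\frac{zx^2}{1-z}-1-2x.$$
For fixed $x$, this expression increases with $z$. At $z=\frac12$ it equals $-x(1-x)^2/2\le0$. Hence $s\le s_C$.

For the second claim, put $\pi=p/(1-q)$. The ratios $\pi/(p+q)$ and $(1-\pi)/(p+r)$ are at most $1/(1-q)$, so $\mathrm{KL}(\pi,p+q)\le\hat q$. Since $(1-\xi)\pi=\xi r$, the number $y=\xi(p+q)+(1-\xi)\pi$ equals $\xi(1-p)$. Thus $y<\xi<p+q$, and monotonicity and convexity give
$$\mathrm{KL}(1-\xi,p+r)=\mathrm{KL}(\xi,p+q)\le\mathrm{KL}(y,p+q)\le(1-\xi)\,\mathrm{KL}(\pi,p+q)\le(1-\xi)\hat q.$$
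Hence $1-\xi\le s_C$. □

### 4.2. Filling the middle levels

The *cost* of an interval $[L;U]$ is $\hat r|L|+\hat q(n-|U|)$. The next lemma supplies fitting triplets for all intervals of low cost simultaneously, so it may be applied to intervals that depend on $J_t$.

**Lemma 9.** *Fix $\tau,\varepsilon>0$ and let $t\ge e^{\tau n}$. Whp the following holds for all distinct $i,j$ and all $L\subseteq U\subseteq V\setminus i$ of cost at most $(\tau-\varepsilon)n$. Some $\theta\in J_t$ fits $[L;U]$, has $i\in A$ and $j\in B$, and satisfies*
$$|(L\setminus B)\cup C|\le|L|-\frac{p|L|}{1-r}+q|U\setminus L|+n^{2/3},\tag{2}$$
$$|(U\setminus D)\cup B|\ge|U|+\frac{p(n-|U|)}{1-q}-r|U\setminus L|-n^{2/3}.\tag{3}$$

**Proof.** A random triplet fits and has $i\in A$, $j\in B$ with probability at least $p^2e^{-(\tau-\varepsilon)n}$. Given this event, the other variables are placed independently. Those in $L$ join $B$ with probability $p/(1-r)$. Those outside $U$ join $B$ with probability $p/(1-q)$. Those in $U\setminus L$ keep their original probabilities.

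By Chebyshev's inequality, (2) and (3) hold with conditional probability at least $\frac12$ for large $n$. Each of the at most $n^23^n$ choices of $i,j,L,U$ therefore fails with probability at most $\exp(-p^2e^{\varepsilon n}/2)$. □

**Proposition 10.** *Fix $\tau>\tau_0$ and let $t\ge e^{\tau n}$. Whp level $k=\lfloor(p+q)n\rfloor$ is full.*

**Proof.** Put $w=\lfloor pn\rfloor$. Call $[L;U]$ a *window* if $|U\setminus L|=w$ and $k-w\le|L|\le k$. The cost of a window is affine in $|L|$. Up to $O(1)$, its values at the two ends of this range are
$$(q\hat r+(p+r)\hat q)\,n\qquad\text{and}\qquad((p+q)\hat r+r\hat q)\,n.$$
Both are at most $\tau_0n$, so Lemma 9 applies to all windows.

A window has $|L|\ge qn-1$ and $n-|U|\ge rn$. For large $n$, the right side of (2) is therefore smaller than $|L|$, and that of (3) is larger than $|U|$. By Lemma 5, whp the following holds for all $i$.

> (W) If $[L;U]$ is a window with $L\to_iU$, and $j\ne i$, then $L'\to_iU$ and $L\to_iU'$ for some sets with $j\notin L'$, $j\in U'$, $|L'|<|L|$ and $|U'|>|U|$.

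Whp there is also, for each $i$, a starting triplet with $i\in A$, $|C|=k-w$ and $|B|=w$. Indeed, one draw has these properties with probability $n^{-O(1)}$.

Fix $i$. Call a $k$-set $K\subseteq V\setminus i$ *central* if $L\to_iK\to_iU$ for some $L,U$ with $|L|=k-w$ and $|U|=k+w$.

*There is a central set.* Take the starting triplet just mentioned. Then $C\to_iU$ for the $k$-set $U=CB$. Suppose that $C\to_iU$ with $k\le|U|<k+w$. Choose $Q$ between $C$ and $U$ with $|U\setminus Q|=w$. Applying (W) to $[Q;U]$ gives $C\to_iQ\to_iU'$ with $|U'|>|U|$. By repeating this and passing to a subinterval, we reach $|U|=k+w$. Any $k$-set between $C$ and this $U$ is central.

*All $k$-subsets of $V\setminus i$ are central.* Let $K$ be central, and take $j\notin Ki$ and $j'\in K$. Apply (W) to $[K;U]$ with $j$, and to $[L;K]$ with $j'$. This gives
$$L'\to_iK\to_iU',\qquad j'\notin L',\quad j\in U',\quad|L'|<k-w,\quad|U'|>k+w.$$
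The set $Kj\setminus j'$ lies between $L'$ and $U'$, so it is central by transitivity and passing to subintervals. These exchanges connect all $k$-subsets of $V\setminus i$.

The last display also gives $K\to_iKj$. As $i$, $K$ and $j$ are arbitrary, level $k$ is full. □

**Proposition 11.** *Fix $\tau>\tau^*$ and $x_0\in[0,p+q)$ with $(1-x_0)\hat q<\tau$. If $t\ge e^{\tau n}$, then whp the levels $\lfloor x_0n\rfloor,\dots,\lfloor(p+q)n\rfloor$ are full.*

**Proof.** Consider
$$c_\lambda(x)=(1-x)\hat q+\hat r\max\{0,\ x-\lambda(1-x)\}.$$
We first show that $c_{\lambda_0}<\tau$ on $[x_0,p+q]$. For $x_0\le x\le\xi$, the value is $(1-x)\hat q<\tau$. If $\xi<p+q$, the function is affine on $[\xi,p+q]$. Its value at $\xi$ is at most $\tau^*$ by Lemma 8. Since $\lambda_0(p+r)\ge p$, its value at $p+q$ is at most $(p+r)\hat q+q\hat r\le\tau_0\le\tau^*$. By continuity, there are $\lambda\in(0,\lambda_0)$ and $\varepsilon>0$ with $c_\lambda\le\tau-2\varepsilon$ on $[x_0,p+q]$.

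Level $\lfloor(p+q)n\rfloor$ is full whp by Lemma 8 and Proposition 10. We proceed downwards. Consider $\langle i,j\mid K\rangle$ with $\lfloor x_0n\rfloor\le|K|<\lfloor(p+q)n\rfloor$, and suppose that level $|K|+1$ is full. Choose $L\subseteq K$ with
$$|K\setminus L|=\min\{|K|,\ \lfloor\lambda(n-|K|)\rfloor\}.$$
The cost of $[L;K]$ is $n\,c_\lambda(|K|/n)+O(1)$. Lemma 9 thus supplies $\theta\in J_t$ with $i\in A$ and $C\subseteq K$, such that $U=(K\setminus D)\cup B$ satisfies
$$|U|\ge|K|+r(\lambda_0-\lambda)(n-|K|)-n^{2/3}\ge|K|+1.$$
The triplet $\theta$ gives $C\cup(A\cap K)\to_iU$. By Lemma 6 we obtain $C\cup(A\cap K)\to_iKj$, and hence $K\to_iKj$. □

### 4.3. The hull threshold and the collapse

We can now prove the main result.

**Theorem 12.** *Let $p,q,r>0$ and $\tau$ be fixed.*

(a) *If $\tau>\tau^*$, then whp $\overline{J_t}=J_t^{\rm pr}=\mathcal H(J_t)$ simultaneously for all $t\ge e^{\tau n}$.*

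(b) *If $\tau<\tau^*$ and $1\le t=t(n)\le e^{\tau n}$, then whp $\overline{J_t}\subseteq J_t^{\rm pr}\subsetneq\mathcal H(J_t)$.*

**Proof.** (a) Fix $\sigma>\tau^*$. We first find $x_0\in[0,p+q)$ such that
$$(1-x_0)\hat q<\sigma,\qquad\text{and}\qquad x_0=0\ \text{ or }\ \mathrm{KL}(x_0,p+q)>\sigma.\tag{4}$$
If $\sigma>\hat q$, take $x_0=0$. Otherwise $s=\sigma/\hat q$ lies in $(s_C,1]$. Then $1-s<p+q$ and $\mathrm{KL}(1-s,p+q)=\mathrm{KL}(s,p+r)>\sigma$, so we take $x_0$ slightly above $1-s$.

Choose $y_0\in[0,p+r)$ dually. Then choose $\varepsilon>0$ so small that $\sigma-\varepsilon>\tau^*$, and that (4) and its dual remain true with $\sigma\pm\varepsilon$ in place of $\sigma$.

Put $m=\lfloor x_0n\rfloor$ and $m'=\lfloor y_0n\rfloor$. Apply Proposition 11 and its dual to the first $\lceil e^{(\sigma-\varepsilon)n}\rceil$ triplets. The two ranges of levels overlap, so whp the levels $m,\dots,n-2-m'$ are full.

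If $x_0>0$, Chernoff's bound shows that a random triplet has $|AC|<m$ or $|BC|<m$ with probability $O(e^{-n\mathrm{KL}(x_0,p+q)})$. If $x_0=0$, this cannot happen. By (4) and its dual, whp all of the first $\lfloor e^{(\sigma+\varepsilon)n}\rfloor$ triplets satisfy the size conditions of Proposition 7. Hence whp $\overline{J_t}=\mathcal H(J_t)$ for all $t$ between $e^{(\sigma-\varepsilon)n}$ and $e^{(\sigma+\varepsilon)n}$.

Finitely many of the intervals $(\sigma-\varepsilon,\sigma+\varepsilon)$ cover $[\tau,\tau_1]$, where $\tau_1=\max\{\tau,\hat q,\hat r\}+1$. At exponent $\tau_1$ we can take $x_0=y_0=0$. All levels are then full, and they remain full for larger $t$. Proposition 1 gives the equality with $J_t^{\rm pr}$.

(b) By Lemma 3 it suffices to find an exposed triplet. This property is invariant under duality, so we assume $\tau<s_C\hat q$. By passing to subsequences, we may also assume $\frac1n\ln t\to\sigma\le\tau$. A fixed set of at least $sn$ variables is avoided by a random separating set with probability $O(e^{-s\hat qn})$.

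If $\sigma<(p+r)\hat q$, choose $s<p+r$ with $s\hat q>\sigma$. Whp $\theta_1$ has $|AD|\ge sn$ and $|A|\ge2$. A union bound shows that it is exposed whp.

Otherwise $\sigma/\hat q\in[p+r,s_C)$, so we can choose $s>p+r$ with
$$\mathrm{KL}(s,p+r)<\sigma<s\hat q.$$
A draw has $|AD|\ge sn$ and $|A|\ge2$ with probability $e^{-n\mathrm{KL}(s,p+r)+o(n)}$. Whp there is such a draw among the first $t$. Condition on the position and value of the first one. The other draws remain independent, and each is conditioned at most on an event of probability $1-o(1)$. The chosen triplet therefore fails to be exposed with probability $O(te^{-s\hat qn})=o(1)$. □

Above the threshold, whp every probabilistic implication query is thus answered correctly by the two subset tests, in time $O(nt)$. By Proposition 2, the basis can then be listed in time $O(n(t^2+|F(J_t)|))$ without applying $gc$.

The theorem also determines when the closure collapses to complete independence.

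**Theorem 13.** *Let $p,q,r>0$ be fixed. Whp the least $t$ with $\overline{J_t}=V^{(3)}$ equals the least $t$ for which $J_t$ contains both a marginal and a saturated triplet. For any $t=t(n)$,*
$$\Pr\big(\overline{J_t}=V^{(3)}\big)=\big(1-e^{-t(1-q)^n}\big)\big(1-e^{-t(1-r)^n}\big)+o(1).$$

**Proof.** The hull equals $V^{(3)}$ exactly when both kinds of triplet are present. A draw is marginal with probability $a\sim(1-q)^n$, saturated with probability $b\sim(1-r)^n$, and both with probability $c=O((2p)^n)=o(\min\{a,b\})$.

Choose $\tau$ strictly between $\tau^*$ and $\max\{\hat q,\hat r\}$. Whp one kind is still missing at time $e^{\tau n}$. Proposition 1 and Theorem 12(a) now give the first claim. Both kinds are present at time $t$ with probability
$$1-(1-a)^t-(1-b)^t+(1-a-b+c)^t,$$
which gives the formula. □

### 4.4. The size of the basis

Both experimental settings of [6] have $q=r$. In that case the growth rate of the basis has a closed form.

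**Theorem 14.** *Let $p>0$ and $q=r>0$ be fixed, and let $\frac1n\ln t\to\tau>\tau^*$. Put $\ell=1-\tau/\hat q$. Then, in probability,*
$$\frac1n\ln|F(J_t)|\ \longrightarrow\ \begin{cases}2\tau+\ln(2-2q)&\text{if }\ell\ge q/2,\\ \ln2+h(2\ell)+2\ell\ln q&\text{if }0<\ell<q/2,\\ \ln 2&\text{if }\ell\le0.\end{cases}$$

**Proof.** By Theorem 12, we may count by means of Proposition 2. Fix a small $\varepsilon>0$, and put $u=\lceil(\max\{\ell,0\}+\varepsilon)n\rceil$. By Lemma 9 with $L=\varnothing$ and its dual, whp every $u$-set contains a separating set and an absent set of $J_t$. All minimal sets then have size at most $u$, and some minimal separating set is disjoint from some minimal absent set. For $\ell\le0$ this gives
$$2^{n-2u-1}-1\le|F(J_t)|\le2^ne^{2nh(u/n)},$$
which settles that case as $\varepsilon\to0$.

For $\ell>0$, define
$$\varphi(\gamma)=\ln2+h(2\gamma)+2\gamma\ln q-2(1-\gamma)\hat q.$$
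This function is concave, with maximum $\ln(2-2q)$ at $q/2$. The claimed limit is $2\tau+\varphi(\gamma^*)$, where $\gamma^*=\min\{\ell,q/2\}$.

*Upper bound.* Give an index pair $(a,b)$ the weight $2^{n-|C_a|-|D_b|}$ if $C_a\cap D_b=\varnothing$, and weight zero otherwise. Its expected weight is $O((2-2q)^n)$, whether or not $a=b$. Markov's inequality gives the bound for $\ell\ge q/2$.

Now let $\ell<q/2$, so that $\ell<\frac14$. Consider disjoint sets $C,D$ of total size $m\le2u$. They occur as a separating set and an absent set of $J_t$ with probability
$$O\big(t^2q^m(1-q)^{2n-m}+tq^m(1-2q)^{n-m}\big).$$
The first term dominates, because $1-2q\le(1-q)^2$ and $(1-q)^{-m}\le t$. There are $\binom nm2^m$ such pairs, and each contributes fewer than $2^{n-m}$ triplets. Their expected contribution is at most $\exp(n(2\tau+\varphi(m/2n))+o(n))$. We sum over $m\le2u$, apply Markov's inequality and let $\varepsilon\to0$.

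*Lower bound.* Take $\gamma$ slightly below $\gamma^*$, and put $g=\lfloor\gamma n\rfloor$. Call $(a,b)$ *good* if $a\le t/2<b$, $|C_a|=|D_b|=g$ and $C_a\cap D_b=\varnothing$. The expected number of good pairs is $E=e^{n\psi(\gamma)+o(n)}$, where
$$\psi(\gamma)=2\tau+\varphi(\gamma)-(1-2\gamma)\ln2.$$
If $\gamma^*=\ell$, then $\psi(\gamma^*)=h(2\ell)+2\ell\ln(2q)>0$. If $\gamma^*=q/2$, then $\psi(\gamma^*)=2\tau-\hat q+q\ln2>0$, because $\tau^*>\hat q/2$. We may thus assume $\psi(\gamma)>0$.

The number of indices $a\le t/2$ with $|C_a|=g$ and the number of indices $b>t/2$ with $|D_b|=g$ are binomial. Their means are asymptotically equal and have product at least $E$, so both numbers are concentrated. Given these indices, the corresponding sets are independent uniform $g$-sets. By symmetry, the disjointness events are pairwise independent. Chebyshev's inequality thus gives at least $E/2$ good pairs whp.

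Call a good pair *spoiled* if $C_c\subseteq C_a$ for some $c\ne a$, or $D_c\subseteq D_b$ for some $c\ne b$. A good pair is spoiled with conditional probability
$$O\Big(t(1-q)^{n-g}+\big(1-\tfrac q{1-q}\big)^{n-2g}\Big),$$
where the second term accounts for $c\in\{a,b\}$. This is $o(1)$ because $\gamma<\ell$. Whp at least $E/4$ good pairs are therefore unspoiled. They give distinct pairs of minimal sets, each contributing $2^{n-2g-1}-1$ triplets. Letting $\gamma\to\gamma^*$ completes the proof. □

The middle expression is largest at $\ell=q/(2+2q)$, where it equals $\ln(2+2q)$. Beyond that point, additional starting triplets make the basis exponentially smaller.

We finally locate the first non-trivial bases.

**Theorem 15.** *Let $p,q,r>0$ be fixed, and let $t(1-2qr)^{n/2}\to c\in[0,\infty)$. The probability that $J_t$ is its own fast-closure basis tends to $e^{-c^2/2}$.*

**Proof.** Two draws cross with probability $\rho\sim(1-2qr)^n$. One draw crosses two specified others with probability $\rho_2=O(\beta^n)$, where
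$$\beta=2p+q(1-r)^2+r(1-q)^2<1-3qr\le(1-2qr)^{3/2}.$$
Hence $t^3\rho_2\to0$, and whp no draw crosses two others. Each crossing event is independent of the family of those that share no index with it. By the Chen–Stein bound [2, Theorem 1], the probability that no pair crosses differs from $\exp(-\binom t2\rho)$ by $O(t^3\rho^2+t^3\rho_2)=o(1)$.

If no pair crosses, $J_t$ is its own basis by Lemma 4. For the converse, note that the expected number of crossing pairs is bounded. So whp every crossing pair $\theta_a,\theta_b$ has non-empty sets $A_a\cap A_b$, $A_a\cap B_b$ and $B_a\cap A_b$. Then $gc(\theta_a,\theta_b)$ separates two variables of $A_a$ and two variables of $A_b$, so it is g-included in neither parent. Its separating set lies between $C_a$ and $X_a$. A third draw that g-included it would therefore cross $\theta_a$, which whp does not happen. □

## 5. A transition in hardness for starting sets of polynomial size

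For fixed parameters, the thresholds above require exponentially many triplets. Starting sets of polynomial size interact when $qrn$ is of order $\ln n$. We first give a deterministic construction that forces a large basis.

**Definition 6.** A *splitting tree* of depth $k$ assigns sets $Z_w,P_w,Q_w$ to the binary words $w$ of length at most $k$. At the root, $Z=V$ and $P=Q=\varnothing$. For each word $w$ of length less than $k$, a triplet $\theta\in J$ is chosen with
$$C\cap Q_w=D\cap P_w=\varnothing.\tag{5}$$
The children of $w$ receive $Z_{w0}=Z_w\cap A$ and $Z_{w1}=Z_w\cap B$, together with
$$P_{w0}=P_{w1}=P_w\cup(Z_w\cap C),\qquad Q_{w0}=Q_{w1}=Q_w\cup(Z_w\cap D).$$
The sets $Z_w$ with $|w|=k$ are the *final blocks*.

**Lemma 16.** *If $J$ has a splitting tree with $s\ge2$ non-empty final blocks, then $|F(J)|\ge2^{s-1}-1$.*

**Proof.** Put $R_w=V\setminus Z_wP_wQ_w$. We show by induction that $\langle Z_w,R_w\mid P_w\rangle$ is derivable. At the root this is trivial. For the step, write $Z=Z_w$ and $R=R_w$, and consider
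$$\langle Z_{w0},\ R\cap C\mid P_{w0}\rangle,$$
$$\langle Z_{w0},\ Z\cap B\mid P_{w0}\cup(R\cap C)\rangle,$$
$$\langle Z_{w0},\ R\setminus C\mid P_{w0}\cup(R\cap C)\cup(Z\cap B)\rangle.$$
The first and third statements follow from the induction hypothesis by G1–G3. The second follows from $\theta$, since by (5) its separating set lies between $C$ and $X$. Two contractions give the claim for $w0$. The case $w1$ is symmetric.

Let $I$ contain one variable from each non-empty final block, and put $K=\bigcup_wP_w$. Each variable follows a single branch of the tree. It either reaches a final block or leaves the branch for exactly one of the two kinds of set, $P$ or $Q$. For $i\in I\cap Z_w$ with $|w|=k$, both $I\setminus i$ and $K\setminus P_w$ therefore lie in $R_w$, and they are disjoint. Hence $\langle i,I\setminus i\mid K\rangle\in\overline J$ for every $i\in I$.

By the characterisation through elementary triplets, $\langle I_1,I_2\mid K\rangle\in\overline J$ for each of the $2^{s-1}-1$ unordered bipartitions of $I$. No triplet g-includes two of these. □

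The assumption $q\le r$ in the next theorem is for convenience. The case $q>r$ is symmetric.

**Theorem 17.** *Let $n^{c_1}\le t\le n^{c_2}$ for constants $c_1,c_2>0$. Let the parameters depend on $n$, with $p\ge1/\ln n$ and $0<q\le r$. Suppose that*
$$\frac{\ln t}{qrn}\to\alpha\in[0,\infty].$$
*Then the following hold whp.*

(a) *If $\alpha<1$, then $J_t$ is its own fast-closure basis.*

(b) *If $\alpha<2$ and $r\to0$, the fast-closure algorithm stops after $O(1)$ iterations, and all its triplet sets have size $O(t)$.*

(c) *If $\alpha>4$, or if $\alpha>1$ and $r\to1$, then $|F(J_t)|\ge2^{2^k-1}-1$ with $k=\lfloor\sqrt{\ln n}\rfloor$. In particular, the basis has superpolynomial size.*

(d) *If $\alpha>4$ and $q=r$, then $|F(J_t)|\ge2^{(1-o(1))n}$.*

**Proof.** Since $2t(1-p)^n\to0$, we may ignore redrawing. Put $\mu=qrn$.

(a) The expected number of crossing pairs is at most $t^2e^{-2\mu}\to0$. Lemma 4 applies with singleton classes.

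(b) Choose $\delta>0$ with $\ln t\le(2-\delta)\mu$ for large $n$, and put $m_0=\lceil2/\delta\rceil$. Start with singleton classes, and repeatedly merge two classes joined by links in both directions. By induction, a class of $m$ triplets contains at least $2(m-1)$ links between distinct members. If a class ever exceeds size $m_0$, the first one to do so has size $m\in(m_0,2m_0]$.

Fix $m$ draws and $2(m-1)$ possible links among them. For a link from $a$ to $b$, consider the event that a given variable lies in $C_a\cap D_b$ and in $A_cB_c$ for each of the other $m-2$ draws. This event destroys the link. It has probability $(1-o(1))qr$, and the events for distinct links are disjoint. So all the links are present with probability at most $e^{-(2-o(1))(m-1)\mu}$.

There are $O(t^m)$ such configurations. Their expected number is thus $O(e^{(2-\delta m+o(1))\mu})=o(1)$, and whp all final classes have size at most $m_0$.

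By Lemma 4, the algorithm acts on each class separately. The triplets of a class cut $V$ into at most $4^{m_0}$ cells, and $gc$ only produces triplets whose sets are unions of cells. A class therefore generates at most $N=4^{4^{m_0}}$ triplets. Once such a triplet is g-included in the current set, it remains so. Each class thus stabilises within $N+2$ iterations, and no triplet set has more than $Nt$ members.

(c) Here $q^2\le qr=O(\ln n/n)$, so $q\to0$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $r\ge\frac14$. Either hypothesis gives $\hat qn\le(1-\delta)\ln t$ for some $\delta>0$. The expected number of marginal draws is at least $t^\delta$, so whp there are at least $k$ of them. Use the $l$-th marginal draw for all words of length $l-1$. Condition (5) holds because $C=P_w=\varnothing$. For a fixed word of length $k$, the variables lie in its block independently, each with probability at least $p^k=n^{-o(1)}$. Whp all $2^k$ final blocks are therefore non-empty, and Lemma 16 applies.

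Suppose now that $r<\frac14$, so that $\alpha>4$. Choose $\delta\in(0,\frac13)$ with $4\mu\le(1-2\delta)\ln t$ for large $n$. Form $k$ disjoint batches of $\lfloor t/k\rfloor$ draws, and extend each to an infinite sequence by auxiliary independent draws. For a word $w$, choose the first member of sequence $|w|+1$ that satisfies (5).

Condition (5) concerns only variables outside $Z_w$. Given the earlier choices, the chosen draw therefore places the variables of $Z_w$ independently with their original probabilities. It follows that, for each fixed $w$, the variables fall independently into $Z_w$, $P_w$ and $Q_w$ with probabilities $p^{|w|}$, at most $q/(1-p)$ and at most $r/(1-p)$, respectively.

Given these sets, a draw satisfies (5) with probability $e^{-Y}$, where $Y=\hat r|P_w|+\hat q|Q_w|$. The variable $Y$ is a sum of independent terms in $[0,\hat r]$. Since $\hat q\le q+q^2$ and $\hat r\le r+r^2$,
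$$\mathbb E\,Y\le n\,\frac{q\hat r+r\hat q}{1-p}\le2\mu\,\frac{2+q+r}{1+q+r}\le4\mu.$$
By Chernoff's bound, $Y>(1-\delta)\ln t$ with probability at most $t^{-\delta^2/(3\hat r)}$. The draw chosen for $w$ is therefore auxiliary with probability at most
$$t^{-\delta^2/(3\hat r)}+\exp\big(-\lfloor t/k\rfloor\,t^{\delta-1}\big).\tag{6}$$
There are $n^{o(1)}$ words, so whp all chosen draws belong to $J_t$. As before, whp all final blocks are non-empty, and Lemma 16 applies.

(d) Use the last construction with depth $k=\lceil3\log_2n\rceil$. Now $q=r=O(\sqrt{\ln n/n})$, so (6) is $n^{-\omega(1)}$. There are $O(n^3)$ words, and again whp all chosen draws belong to $J_t$.

A variable reaches a final block with probability $(2p)^k=(1-2q)^k=1-o(1)$. The expected number of pairs of variables sharing a final block is at most $n^22^kp^{2k}\le n^22^{-k}=o(1)$. Whp there are therefore $(1-o(1))n$ non-empty final blocks, and Lemma 16 completes the proof. □

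For $r\to1$, parts (a) and (c) give a sharp threshold at $\alpha=1$. Parts (c) and (d) bound the size of the output, so they apply to every algorithm that lists the fast-closure basis.

## 6. Comparison with the experiments

Table 1 evaluates the results of Section 4 for the two settings used in [6].

**Table 1.** Asymptotic numbers of triplets, with rounded bases and without subexponential factors.

| | $p=q=0.25$ | $p=0.2,\ q=0.3$ |
|---|---|---|
| $t$ at the first non-trivial basis | $1.069^n$ | $1.104^n$ |
| $t$ at the hull threshold | $1.270^n$ | $1.365^n$ |
| $t$ at the largest basis above that threshold | $1.296^n$ | $1.371^n$ |
| Size of that basis | $2.5^n$ | $2.6^n$ |
| $t$ at the collapse | $1.333^n$ | $1.429^n$ |
| Size of the basis after the collapse | $2^n$ | $2^n$ |

The experiments used $t\le10n$. By Theorem 15, such instances become trivial as $n$ grows, which agrees with the reported running times. In the second setting with $n=80$, the scale $(1-2qr)^{-n/2}$ is about $2800$, while at most $800$ triplets were drawn.

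For $n=10$ and $t=100$ in that setting, the formula of Theorem 13 gives a collapse probability of $0.885$. In [6], $89$ of $100$ such instances had a basis of saturated marginal triplets. The run reported in detail ended with $511=2^9-1$ triplets, which is the basis of $V^{(3)}$. Our theorem is asymptotic and gives no error bound at $n=10$, but the agreement is close.

## 7. Concluding observations

For fixed positive parameters, the closure of a random triplet set has an exact description above the critical exponent. It depends only on the minimal separating and absent sets, and it contains all probabilistic consequences of the starting set. This description accounts for the collapse seen in experiments, and for $q=r$ it shows that the basis shrinks as the collapse approaches.

Two questions remain open. We have not described the closure between the first interactions and the hull threshold. In particular, we do not know whether the rules are complete in that range, or how large the basis becomes. Also, for $q=r$ and polynomial $t$, we have proved a linear basis for $\alpha<2$ and an exponential one for $\alpha>4$, but have not settled the values in between.
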